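\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SYM}{\mathrm{SYM}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{C}^\beta_z}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\bb}{\bar\beta}
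\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Optimal Rates for Geodesic Tractography\\ and Metric Double Integral Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geodesic tractography computes distances and fiber tracts in the Riemannian metric given by the inverse of a diffusion tensor field. We determine how accurately this can be done from $N$ voxels with log-Gaussian or Rician noise, for periodic fields in dimension $n\ge2$ whose matrix logarithm lies in a ball of $C^\beta$. For $\beta<2$, the minimax error of the distances and the minimax excess length of a reconstructed tract both have the exact order $N^{-2\beta/(3\beta+2n)}$. For $\beta\ge2$, the minimax uniform error of the distances has the order $(\log N/N)^{\beta/(2\beta+n-1)}$. For log-Gaussian noise and $n=2,3$, log-Euclidean metric double integral regularization with exponent $p=2$ and order $\max\{n/4,\beta/2\}<s<1$ attains the first rate. To do so it has to smooth less than the usual balance of bias and variance prescribes.
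\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the accuracy of the fiber tracts and connectivity distances that are computed from a regularized diffusion tensor image.

Frischauf, Melching and Scherzer \cite{FMS}, building on \cite{CMS}, denoise a field $w^\delta$ of symmetric, positive definite matrices by minimizing
\begin{equation}\label{eq:F}\boxed{
\mathcal F_\alpha(w):=\int d^p(w(x),w^\delta(x))\,dx+\alpha\iint\frac{d^p(w(x),w(y))}{|x-y|^{n+ps}}\,\rho^l(x-y)\,dy\,dx .}
\end{equation}
Here $d$ is the log-Euclidean metric, $\rho$ is a mollifier and $l\in\{0,1\}$. They prove existence, uniqueness and stability of the minimizer, as well as weak convergence in $W^{s,p}$ to the true field $w^0$.

In applications the tensor field is an intermediate object, from which connections in the tissue are derived. In \emph{geodesic tractography} \cite{OHW,LDF} the connectivity of two points is measured by
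\begin{equation}\label{eq:D}\boxed{
D_w(x,y):=\inf_{\gamma(0)=x,\ \gamma(1)=y}\Len_w(\gamma),\qquad
\Len_w(\gamma):=\int_0^1\big(\dot\gamma^Tw(\gamma)^{-1}\dot\gamma\big)^{1/2}dt,}
\end{equation}
and the tracts are the minimizing curves. An $L^p$ error bound for $w$ does not control $D_w$, since a thin tube of wrong tensors can create a shortcut. Moreover, the minimizing curve depends on the noise and seeks out such tubes. We ask for the best accuracy with which $D_{w^0}$ and its tracts can be recovered from $N$ noisy voxels, and whether \eqref{eq:F} achieves it.

We work with periodic fields for which $\Log w^0$ lies in a ball of $C^\beta$, and we set
\begin{equation}\label{eq:rate}\boxed{
R_N:=\begin{cases}N^{-2\beta/(3\beta+2n)}&\text{if }0<\beta<2,\\[1mm]
(\log N/N)^{\beta/(2\beta+n-1)}&\text{if }\beta\ge2 .\end{cases}}
\end{equation}
The results are the following.
\begin{enumerate}
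\item For all $n\ge2$ and $\beta>0$, the minimax error for $D_{w^0}$, uniformly over pairs of points, has the order $R_N$. This holds for tensor data with log-Gaussian noise and for diffusion weighted images with Rician noise. If $\beta<2$, the rate cannot be improved even for one fixed pair of points, and it is also the minimax order of the excess length of a reconstructed tract (Theorem~\ref{thm:minimax}).
\item Let the noise be log-Gaussian, $n\in\{2,3\}$, $p=2$ and $\max\{n/4,\beta/2\}<s<1$. Let the smoothing length $\tau=\alpha^{1/(2s)}$ be small, with $N\tau^n\ge\log^3(2/\tau)$. Then the worst case distance error of the minimizer of \eqref{eq:F} has the exact order
\[
\tau^\beta+(N\tau^n)^{-2/3}
\]
(Theorem~\ref{thm:reg}). With the right $\alpha$ the method is therefore optimal among all methods. With the usual choice $\tau\asymp N^{-1/(2\beta+n)}$ it is not.
\end{enumerate}

The exponent has a simple explanation. Smoothing leaves noise of amplitude $\ve=(N\tau^n)^{-1/2}$ and correlation length $\tau$. A curve that moves sideways by $\tau$ over a distance $L$ pays $\tau^2/L$ in length and can gain $\ve\sqrt{L\tau}$ from the noise. The best $L$ shortens the curve by $\ve^{4/3}$ per unit length, and $\ve^{4/3}=\tau^\beta$ gives the first line of \eqref{eq:rate}. For a Lipschitz field in three dimensions the rate is $N^{-2/9}$. It lies strictly between the rate $N^{-1/5}$ for a single tensor and the rate $N^{-1/4}$ that linearization along the true tract would suggest.

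The closest statistical results known to us concern streamline tractography. Koltchinskii, Sakhanenko and Cai \cite{KSC} estimate an integral curve of a twice differentiable field at the rate $N^{-2/(n+3)}$, and lower bounds are given in \cite{Sak}. Errors of smoothed tensors are studied in \cite{CCPP}. Estimation of distances from point samples is treated in \cite{SO} for density based metrics and in \cite{ABL} for submanifolds. We are not aware of an earlier determination of the minimax rate for a Riemannian distance from noisy values of the metric.

Several ideas used below come from other areas. The $4/3$ law was derived on physical grounds for fronts in weakly random media \cite{KA,MK}. We need a rigorous version which is uniform over rough backgrounds. For $\beta<2$ geodesics can branch \cite{HW} (see also \cite{LY} on their regularity), so we count almost shortest curves instead of expanding around one geodesic. The lower bound hides a random path in the noise and controls a second moment by path intersections, as in \cite{ACHZ}. Our paths live on a diamond hierarchical lattice, whose second moment recursion is known from directed polymers \cite{CD,LM}. The new step is to realize this lattice by shortest curves of one $C^\beta$ metric. This gives the rate without a logarithmic loss, also in the plane.

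Section~\ref{sec:not} fixes the setting. In Section~\ref{sec:curves} we count almost shortest curves, and in Section~\ref{sec:stab} we deduce a stability theorem for distances. Section~\ref{sec:reg} applies it to \eqref{eq:F}. The minimax rates are established in Section~\ref{sec:opt}.

\section{Notation and Setting}\label{sec:not}
We first list the standing assumptions, then describe the data, and finally recall three standard tools.

\begin{assumption}\label{ass:basic}
\begin{enumerate}
\item $n\ge2$ and $\Omega=[0,1]^n$. All fields are $\Z^n$-periodic functions on $\R^n$, and their $L^2$ norms are taken over $\Omega$. Curves are Lipschitz curves in $\R^n$.
\item $\Omega$ is divided into $N=h^{-n}$ cubes $Q_i$ (voxels) with side length $h$ and centers $x_i$.
\item $\beta,z,\sigma>0$ are fixed, and $\bb:=\min\{\beta,2\}$.
\end{enumerate}
\end{assumption}
The letters $c,C$ denote positive constants which may depend on the fixed parameters, but not on $N$, $\alpha$ or the unknown field. We write $A\asymp B$ if $cB\le A\le CB$.

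\subsection{Diffusion tensors and data}
$\SYM$ is the space of symmetric $n\times n$ matrices with the Frobenius norm, $\SPD$ is its cone of positive definite matrices, and $\Id$ is the identity. The log-Euclidean metric is $d(A,B)=\norm{\Log A-\Log B}_F$. With $C^\beta:=C^{k,\beta-k}$, $k=\lceil\beta\rceil-1$, the true field $w^0$ belongs to
\[
\Cl:=\{w:\R^n\to\SPD\ :\ \norm{\Log w}_{C^\beta}\le z\}.
\]
Distance functions are compared in the norm $\norm{D}_\infty:=\sup_{x,y\in\Omega}|D(x,y)|$. The \emph{excess length} of a curve is
\[
\exc_w(\gamma):=\Len_w(\gamma)-D_w(\gamma(0),\gamma(1)).
\]
A \emph{tract} of $w$ is a curve with endpoints in $\Omega$ and excess zero. If $w$ is continuous, any two points of $\Omega$ are joined by a tract.

\begin{definition}[Data]
\begin{itemize}
\item[(T)] \emph{Tensor data.} We observe $w^\delta_i=\Exp(Y_i)$, where $Y_i=\Log w^0(x_i)+\sigma\zeta_i$ and the $\zeta_i$ are independent standard Gaussian vectors in $\SYM$.
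\item[(R)] \emph{Rician data.} Fix $A_0,b_0>0$ and directions $v_1,\dots,v_m$ such that the matrices $v_jv_j^T$ span $\SYM$. We observe the vectors $Y_i$ with entries
\[
Y_{ij}=\big|A_0\exp(-b_0v_j^Tw^0(x_i)v_j)+\sigma\zeta_{ij}\big|,
\]
where the $\zeta_{ij}$ are independent standard Gaussian vectors in $\mathbb C=\R^2$.
\end{itemize}
\end{definition}
Model (R) is the Stejskal--Tanner model from which the synthetic data in \cite{FMS} are generated. For upper bounds we use only the following common structure, in which $\norm{\cdot}_{\psi_2}$ is the sub-Gaussian norm.

\begin{lemma}\label{lem:model}
In both models $Y_i=u(x_i)+\xi_i\in\R^m$, where $\norm{u}_{C^\beta}\le C$ and the $\xi_i$ are independent and centered with $\norm{\,|\xi_i|\,}_{\psi_2}\le C$. Moreover, $(w^0)^{-1}=\mathsf g(u)$ for a smooth map $\mathsf g:\R^m\to\SPD$ which does not depend on $w^0\in\Cl$ and satisfies $\|\mathsf g(U)^{\pm1}\|\le Ce^{|U|}$.
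\end{lemma}
\begin{proof}
In model (T) identify $\SYM$ with $\R^m$ and take $\mathsf g(U)=\Exp(-U)$. In model (R) the function $f(t)=\E|t+\sigma\zeta_{11}|$ is smooth, even and strictly convex, so $f'>0$ on $(0,\infty)$. Hence
\[
\Theta(V):=\big(f(A_0\exp(-b_0v_j^T\Exp(V)v_j))\big)_{j=1}^m
\]
is a smooth embedding of $\SYM$. Choose a smooth, compactly supported $\Xi:\R^m\to\SYM$ with $\Xi(\Theta(V))=V$ for $\norm V_F\le z$. Put $u=\Theta(\Log w^0)$ and $\mathsf g=\Exp(-\Xi)$. The noise is sub-Gaussian because $0\le Y_{ij}\le A_0+\sigma|\zeta_{ij}|$.
\end{proof}
We write $\xi$ for the field which equals $\xi_i$ on $Q_i$.

\subsection{Tools}
\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item \emph{(Hoeffding, \cite[Section 2.6]{Ver})} For $f\in L^2(\Omega;\R^m)$ we have $\|\int_\Omega f\cdot\xi\|_{\psi_2}\le CN^{-1/2}\norm f_{L^2}$.
\item \emph{(Dudley, \cite[Theorem 8.1.6]{Ver})} Let $(X_\gamma)$ be a separable process on a metric space which, for each $r>0$, is covered by $\mathcal N(r)$ sets of diameter at most $r$. If $\norm{X_\gamma}_{\psi_2}\le B$ and $\norm{X_\gamma-X_{\gamma'}}_{\psi_2}\le B\dist(\gamma,\gamma')/\lambda$, then
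\[
\Big\|\sup_\gamma|X_\gamma|\Big\|_{\psi_2}\le\frac{CB}{\lambda}\int_0^\lambda\sqrt{\log(2\mathcal N(r))}\,dr .
\]
\item \emph{(Birman--Solomjak, \cite{BS})} For $K\ge1$ the set of $f\in H^1([0,1];\R^{2n})$ with $|f(0)|+\|\dot f\|_{L^2}\le K$ is covered by $e^{CK}$ sets of diameter at most $1$ in the supremum norm.
\end{enumerate}
\end{lemma}

\section{Almost shortest curves}\label{sec:curves}
In this section we bound the metric entropy of the curves with small excess length. We show that such curves solve a Hamiltonian system up to a small error, and we begin by counting approximate solutions of a differential equation.

\begin{lemma}\label{lem:ode}
Let $K\in\N$, $r\in(0,1]$, and let $V:\R^{2n}\to\R^{2n}$ be $C_1K$-Lipschitz. The set of $y\in H^1([0,1];\R^{2n})$ with
\[
|y(0)|\le C_1,\qquad\norm{\dot y-V(y)}_{L^2}\le C_1Kr
\]
can be partitioned into at most $\exp(CK+C\log(2/r))$ sets of diameter at most $r$ in the supremum norm. Here $C$ depends only on $n$ and $C_1$.
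\end{lemma}
\begin{proof}
For $0\le i<K$ let $I_i=[i/K,(i+1)/K]$ and let $y_i\in r\Z^{2n}$ be a lattice point nearest to $y(i/K)$. Let $\bar y_i$ be the exact solution on $I_i$ which starts at $y_i$. Gronwall's inequality gives
\[
\sup_{I_i}|y-\bar y_i|\le m_i:=C\Big(r+\int_{I_i}|\dot y-V(y)|\Big).
\]
By the Cauchy--Schwarz inequality, $\sum m_i\le CKr$ and $\sum m_i^2\le CKr^2$.

The point $y_{i+1}$ differs from the rounded endpoint of $\bar y_i$, which is determined by $y_i$, by $rj_i$ with $j_i\in\Z^{2n}$ and $\sum|j_i|\le CK$. There are at most $e^{CK}$ such integer sequences, and at most $Cr^{-2n}$ choices of $y_0$.

If $y$ and $y'$ produce the same sequence $(y_i)$, then $|y(0)-y'(0)|\le Cr$ and $\norm{y-y'}_{L^2}\le Cr$. Consequently
\[
\norm{\dot y-\dot y'}_{L^2}\le2C_1Kr+C_1K\norm{y-y'}_{L^2}\le CKr .
\]
Lemma~\ref{lem:tools}(3) splits each of these classes into $e^{CK}$ sets of diameter at most $r$.
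\end{proof}

\begin{definition}\label{def:Gamma}
Fix $w^0\in\Cl$ and a constant $C_0$, and put $g=(w^0)^{-1}$. For $a\ge0$ let $\Gamma(a)$ be the set of curves $\gamma:[0,1]\to\R^n$ with endpoints in $\Omega$, constant $g$-speed and $\exc_{w^0}(\gamma)\le a$ which satisfy
\begin{equation}\label{eq:occ}
|\dot\gamma|\le C_0,\qquad\int_{\{t\,:\,|\gamma(t)-x|\le r\}}|\dot\gamma|\,dt\le C_0r\quad\text{for all }x\in\R^n,\ r>0 .
\end{equation}
\end{definition}
Every tract of a continuous field $w$ with $c\Id\le w\le C\Id$ satisfies \eqref{eq:occ} for a suitable $C_0$, once it is parametrized with constant $g$-speed. Indeed, the arc between the first and the last visit to a ball of radius $r$ is minimizing, so its length is at most $Cr$.

\begin{lemma}[Entropy]\label{lem:entropy}
Let $a\ge0$, $r\in(0,1]$ and $\theta:=(a+r^{\bb})^{1/2}$. Then $\Gamma(a)$ can be partitioned into at most $\exp(C\theta/r+C\log(2/r))$ cells such that any $\gamma,\gamma'$ in one cell satisfy
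\[
\norm{\gamma-\gamma'}_\infty\le r,\qquad\norm{\dot\gamma-\dot\gamma'}_{L^2}\le C\theta .
\]
\end{lemma}
\begin{proof}
All curves in question have bounded length, so we may assume $a\le C$. Put $K=\lceil\theta/r\rceil$. Since $\theta/r\ge r^{\bb/2-1}\ge1$, we have $\theta\le Kr\le2\theta$. Let $\tilde g$ be the convolution of $g$ with an even, non-negative mollifier of width $r$. It is uniformly positive definite and satisfies
\[
\norm{\tilde g-g}_\infty\le Cr^{\bb},\qquad\|\nabla^2\tilde g\|_\infty\le Cr^{\bb-2}\le CK^2,\qquad\norm{\nabla\tilde g}_\infty\le CK,
\]
where the last bound follows by interpolation.

Let $\mathcal E(\gamma)=\int_0^1\dot\gamma^T\tilde g(\gamma)\dot\gamma\,dt$. Take $\gamma\in\Gamma(a)$ and let $D$ be the distance of its endpoints with respect to $w^0$. Because $\gamma$ has constant speed, $\mathcal E(\gamma)\le D^2+C\theta^2$. Every $H^1$ path with the same endpoints has energy at least $D^2-Cr^{\bb}$. For $\phi\in H^1_0([0,1];\R^n)$ put $\norm\phi_K^2=\|\dot\phi\|_{L^2}^2+K^2\norm\phi_{L^2}^2$. Taylor's formula and $|\dot\gamma|\le C_0$ yield
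\[
-C\theta^2\le\mathcal E(\gamma+\phi)-\mathcal E(\gamma)\le\mathcal E'(\gamma)\phi+C\norm\phi_K^2,
\]
where
\[
\mathcal E'(\gamma)\phi=2\int_0^1\big(\tilde g(\gamma)\dot\gamma\cdot\dot\phi+T(\gamma,\dot\gamma)\cdot\phi\big)dt,\qquad T_k(x,v):=\tfrac12v^T\partial_k\tilde g(x)v .
\]
Rescaling $\phi$ shows that $|\mathcal E'(\gamma)\phi|\le C\theta\norm\phi_K$. By the Riesz representation theorem,
\[
\mathcal E'(\gamma)\phi=2\int_0^1(f_1\cdot\dot\phi+Kf_2\cdot\phi)\,dt\qquad\text{with }\norm{f_1}_{L^2}+\norm{f_2}_{L^2}\le C\theta .
\]
Thus the momentum $P:=\tilde g(\gamma)\dot\gamma-f_1$ lies in $H^1$, and $\dot P=T(\gamma,\dot\gamma)-Kf_2$.

Let $\Pi$ be the nearest point projection onto a fixed ball which contains all possible values of $\tilde g(\gamma)\dot\gamma$. For $(x,x')\in\R^n\times\R^n$ define
\[
v(x,x'):=\tilde g(x)^{-1}\Pi(Kx'),\qquad V(x,x'):=\big(v(x,x'),\,K^{-1}T(x,v(x,x'))\big).
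\]
Both maps are $CK$-Lipschitz and independent of $\gamma$. The path $y=(\gamma,P/K)$ satisfies $|\dot\gamma-v(y)|\le C|f_1|$, and therefore
\[
\norm{\dot y-V(y)}_{L^2}\le C\theta\le CKr .
\]
From $\norm P_{L^2}\le C$ and $\|\dot P\|_{L^2}\le CK$ we get $|y(0)|\le C$. Lemma~\ref{lem:ode} now provides the partition. Within one cell, $\norm{\dot\gamma-\dot\gamma'}_{L^2}\le C\theta+CK\norm{y-y'}_\infty\le C\theta$.
\end{proof}

\section{Stability of distances under noise}\label{sec:stab}
We now estimate how much length an almost shortest curve can gain from smoothed noise. We treat a single scale first. For $\lambda\in(0,1]$ let
\[
p_\lambda(x):=\sum_{j\in\Z^n}\lambda^{-n}(1+|x+j|/\lambda)^{-n-1}.
\]

\begin{definition}
A \emph{noise field of scale $\lambda$ and size $\eta$} is a field $Z(x)=\int_\Omega k(x,y)\xi(y)\,dy$, where the deterministic kernel $k$ is periodic and $C^1$ in $x$ and satisfies
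\[
|k(x,y)|+\lambda|\nabla_xk(x,y)|\le\eta\,(N\lambda^n)^{1/2}p_\lambda(x-y).
\]
\end{definition}
Since $\norm{p_\lambda}_{L^2}\le C\lambda^{-n/2}$, the first two items of Lemma~\ref{lem:tools} give
\begin{equation}\label{eq:sup}
\norm{\,|Z(x)|\,}_{\psi_2}\le C\eta,\qquad\big\|\norm Z_\infty\big\|_{\psi_2}\le C\eta\sqrt{\log(2/\lambda)} .
\end{equation}

With $u$ and $\mathsf g$ from Lemma~\ref{lem:model}, put $F(U,v)=(v^T\mathsf g(U)v)^{1/2}$. To first order, replacing $u$ by $u+Z$ changes the length of $\gamma$ by
\[
X_Z(\gamma):=\int_0^1A_\gamma(t)\cdot Z(\gamma(t))\,dt,\qquad A_\gamma:=\nabla_UF(u(\gamma),\dot\gamma).
\]
The map $\nabla_UF$ is positively homogeneous of degree one in $v$ and smooth for $v\ne0$. Hence it is Lipschitz on bounded sets, and $|A_\gamma|\le C|\dot\gamma|$. Suprema over curves can be restricted to countable sets by continuity in $W^{1,1}$.

\begin{lemma}\label{lem:block}
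Let $Z$ be a noise field of scale $\lambda$ and size $\eta$. Then for all $a\ge0$
\[
\Big\|\sup_{\Gamma(a)}|X_Z|\Big\|_{\psi_2}\le C\eta\Big(a^{1/4}+\lambda^{\bb/4}+(a^{1/2}+\lambda^{1/2})\sqrt{\log(2/\lambda)}\Big).
\]
\end{lemma}
\begin{proof}
Let $\theta=(a+\lambda^{\bb})^{1/2}$. Take the partition of Lemma~\ref{lem:entropy} with $r=\lambda$ and refine it according to the integer $\lfloor\Len_{w^0}(\gamma)/\lambda\rfloor$. This multiplies the number of cells by at most $C/\lambda$. On a cell where the integer is zero put $A^*=0$. On any other cell put $A^*=A_{\gamma^*}$ for one of its members $\gamma^*$. Speeds within such a cell are comparable, and $\lambda^{\min\{\beta,1\}}\le\theta$. So in both cases every $\gamma$ in the cell satisfies
\[
|A^*|\le C|\dot\gamma|,\qquad\norm{A_\gamma-A^*}_{L^1}\le C\theta .
\]
With $X^*_\gamma:=\int_0^1A^*\cdot Z(\gamma)\,dt$ it follows that
\begin{equation}\label{eq:freeze}
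|X_Z(\gamma)-X^*_\gamma|\le C\theta\norm Z_\infty .
\end{equation}

The function $f_\gamma(y)=\int_0^1p_\lambda(\gamma(t)-y)|\dot\gamma|\,dt$ has bounded $L^1(\Omega)$ norm. Summing \eqref{eq:occ} over dyadic annuli gives $f_\gamma\le C\lambda^{1-n}$. Thus $\norm{f_\gamma}_{L^2}\le C\lambda^{(1-n)/2}$. Moreover, $p_\lambda$ changes by a bounded factor under shifts of length at most $\lambda$. Lemma~\ref{lem:tools}(1) therefore gives, for $\gamma,\gamma'$ in the same cell,
\[
\|X^*_\gamma\|_{\psi_2}\le C\eta\sqrt\lambda,\qquad\|X^*_\gamma-X^*_{\gamma'}\|_{\psi_2}\le C\eta\sqrt\lambda\,\frac{\norm{\gamma-\gamma'}_\infty}\lambda .
\]
Define a metric on $\Gamma(a)$ by $\norm{\gamma-\gamma'}_\infty$ within a cell and by $\lambda$ between different cells. Intersecting the cells with the partition of Lemma~\ref{lem:entropy} at a resolution $r\le\lambda$ shows that $\log(2\mathcal N(r))\le C\theta/r+C\log(2/r)$. By Lemma~\ref{lem:tools}(2),
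\[
\Big\|\sup_\gamma|X^*_\gamma|\Big\|_{\psi_2}\le C\eta\big(\sqrt\theta+\sqrt{\lambda\log(2/\lambda)}\big).
\]
The claim follows from \eqref{eq:freeze}, \eqref{eq:sup} and $\lambda^{\bb/2}\sqrt{\log(2/\lambda)}\le C\lambda^{\bb/4}$.
\end{proof}

The bound grows sublinearly in $a$. As in the peeling argument for minimum contrast estimators, this confines the tracts of the perturbed field.

\begin{theorem}[Stability]\label{thm:stab}
Let $w^0\in\Cl$, and let $u,\xi,\mathsf g$ have the properties stated in Lemma~\ref{lem:model}. Fix $\nu,C_2>0$. Let $\tau\in(0,1]$ and $0<\ve\le(\log(2/\tau))^{-3/2}$, and put
\[
a_0:=\tau^\beta+\ve^{4/3}+\ve\sqrt{\tau\log(2/\tau)} .
\]
Let $\hat w=\mathsf g(u+b+Z)^{-1}$, where
\begin{enumerate}
\item $b$ is a continuous field with $\norm b_\infty\le C_2a_0$,
\item $Z=\sum_\lambda Z_\lambda$, with $\lambda\in\{1,\frac12,\frac14,\dots\}$, and $Z_\lambda$ is a noise field of scale $\lambda$ and size $C_2\ve\min\{(\lambda/\tau)^\nu,\tau/\lambda\}$.
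\end{enumerate}
Then there is a random variable $\Delta$ with $\E\Delta\le Ca_0$ such that
\[
\norm{D_{\hat w}-D_{w^0}}_\infty\le\Delta\qquad\text{and}\qquad\exc_{w^0}(\hat\gamma)\le\Delta\quad\text{for every tract $\hat\gamma$ of $\hat w$}.
\]
\end{theorem}
\begin{proof}
Put $\Lambda=\log(2/\tau)$, so that $\ve\sqrt\Lambda\le\ve^{2/3}\le a_0^{1/2}$. Let $S(a)=\sup_{\Gamma(a)}|X_Z|$. We sum \eqref{eq:sup} and Lemma~\ref{lem:block} over $\lambda$. The terms decay geometrically away from $\lambda\asymp\tau$, and we obtain
\[
\big\|\norm Z_\infty\big\|_{\psi_2}\le Ca_0^{1/2},\qquad
\norm{S(a)}_{\psi_2}\le C\ve\big(a^{1/4}+\tau^{\bb/4}+(a^{1/2}+\tau^{1/2})\sqrt\Lambda\big).
\]
We have $\ve\le a_0^{3/4}$. Also $\ve\tau^{\bb/4}\le Ca_0$: for $\beta\le2$ use $\tau^\beta\le a_0$, and for $\beta>2$ use the third term of $a_0$. Hence $\|S(2^ja_0)\|_{\psi_2}\le C2^{j/2}a_0$ for $j\ge0$. The variable $W:=\sum_{j\ge0}2^{-3j/4}S(2^ja_0)$ thus satisfies $\norm W_{\psi_2}\le Ca_0$. By monotonicity of $S$ and Young's inequality,
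\begin{equation}\label{eq:peel}
S(a)\le2W\big(1+(a/a_0)^{3/4}\big)\le\frac a4+W'\quad\text{for all }a\ge0,\qquad W':=C(W+W^4a_0^{-3}).
\end{equation}
Note that $\E W'\le Ca_0$.

Suppose that $\norm Z_\infty\le1$. Then $c\Id\le\hat w\le C\Id$, and we take $C_0$ in Definition~\ref{def:Gamma} so large that the tracts of all such fields and of $w^0$ satisfy \eqref{eq:occ}. For curves satisfying \eqref{eq:occ}, Taylor's formula gives
\[
|\Len_{\hat w}(\gamma)-\Len_{w^0}(\gamma)-X_Z(\gamma)|\le W'':=C(a_0+\norm Z_\infty^2).
\]
Let $\hat\gamma$ and $\gamma^0$ be tracts of $\hat w$ and $w^0$ from $x$ to $y$, and let $a=\exc_{w^0}(\hat\gamma)$. By \eqref{eq:peel},
\[
D_{w^0}(x,y)+\tfrac34a-W'-W''\le\Len_{\hat w}(\hat\gamma)=D_{\hat w}(x,y)\le\Len_{\hat w}(\gamma^0)\le D_{w^0}(x,y)+W'+W''.
\]
So both $a$ and $|D_{\hat w}(x,y)-D_{w^0}(x,y)|$ are at most $3(W'+W'')$.

If $\norm Z_\infty>1$, the growth bound on $\mathsf g^{\pm1}$ shows that both quantities are at most $Ce^{\norm Z_\infty}$. We can therefore take
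\[
\Delta=3(W'+W'')+C\norm Z_\infty^2e^{\norm Z_\infty}.
\]
Its expectation is at most $Ca_0$, because $a_0\le C$.
\end{proof}

For $\beta<2$ the third term of $a_0$ can be dropped, since
\begin{equation}\label{eq:drop}
\ve\sqrt{\tau\log(2/\tau)}\le C\ve\tau^{\beta/4}\le C(\ve^{4/3}+\tau^\beta).
\end{equation}

\section{Diffusion tensor regularization}\label{sec:reg}
Here we determine the distance error of the minimizer of \eqref{eq:F}. In the periodic setting $x$ runs over $\Omega$ and $y$ over $\R^n$.

\begin{assumption}\label{ass:reg}
\begin{enumerate}
\item The data follow model (T), and $w^\delta=w_i^\delta$ on $Q_i$.
\item $n\in\{2,3\}$, $p=2$, $\max\{n/4,\beta/2\}<s<1$ and $l\in\{0,1\}$.
\item $\rho\in C_c^\infty(\R^n)$ is fixed, radial and non-negative with $\rho(0)>0$, and $\rho^0\equiv1$.
\item The numbers $\tau:=\alpha^{1/(2s)}$ and $\ve:=(N\tau^n)^{-1/2}$ satisfy $\tau\le c_0$ and $\ve\le(\log(2/\tau))^{-3/2}$, where $c_0$ is a sufficiently small constant.
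\end{enumerate}
\end{assumption}
By the last item, $\ve$ and $h/\tau=\ve^{2/n}$ are as small as we wish.

\subsection{The minimizer}
Let $G_\alpha$ be the Fourier multiplier with symbol $(1+\alpha\psi)^{-1}$, where
\[
\psi(\omega):=2\int_{\R^n}\frac{1-\cos(\omega\cdot y)}{|y|^{n+2s}}\,\rho^l(y)\,dy .
\]
For $|\omega|\ge1$ we have
\begin{equation}\label{eq:symbol}
\psi(\omega)\ge c|\omega|^{2s},\qquad|\nabla^j\psi(\omega)|\le C_j|\omega|^{2s-j}\quad(j\ge0).
\end{equation}
For $l=0$ this is homogeneity. For $l=1$ the lower bound comes from the region $|y|\le c/|\omega|$. The upper bounds follow by cutting the integral smoothly at $|y|\asymp1/|\omega|$ and integrating by parts in the outer piece.

By the L\'evy--Khintchine formula, $(1+\alpha\psi)^{-1}=\int_0^\infty e^{-t-t\alpha\psi}dt$ is the Fourier transform of a probability measure. So $G_\alpha$ is a contraction on $L^\infty$.

\begin{lemma}\label{lem:min}
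Let Assumption~\ref{ass:reg} hold and let $w^0\in\Cl$. Then $\mathcal F_\alpha$ has the unique minimizer $w_\alpha=\Exp(G_\alpha\Log w^\delta)$ among measurable periodic $\SPD$-valued fields. It satisfies the hypotheses of Theorem~\ref{thm:stab} with $Z=G_\alpha\xi$ and $\nu=2s-n/2$.
\end{lemma}
\begin{proof}
Let $c_\omega$ and $c^\delta_\omega$, $\omega\in2\pi\Z^n$, be the Fourier coefficients of $\Log w$ and $\Log w^\delta$. Parseval's identity gives
\[
\mathcal F_\alpha(w)=\sum_\omega\big(|c_\omega-c_\omega^\delta|^2+\alpha\psi(\omega)|c_\omega|^2\big),
\]
which proves the formula for $w_\alpha$.

Fix an even $\chi\in C_c^\infty(\R^n)$ with $\chi=1$ for $|\omega|\le2$ and $\chi=0$ for $|\omega|\ge4$. For dyadic $\lambda\le\frac12$ put $\chi_\lambda(\omega)=\chi(\lambda\omega)-\chi(2\lambda\omega)$. On periodic fields, $G_\alpha$ is the sum of the mean value, which we assign to $\lambda=1$, and of the multipliers $\chi_\lambda/(1+\alpha\psi)$. By \eqref{eq:symbol} their periodized kernels satisfy
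\[
|k_\lambda|+\lambda|\nabla k_\lambda|\le C\min\{1,(\lambda/\tau)^{2s}\}\,p_\lambda .
\]
Hence $G_\alpha$ maps bounded fields to continuous ones. Also, $G_\alpha\xi$ is a sum of noise fields with the sizes $C\ve\min\{(\tau/\lambda)^{n/2},(\lambda/\tau)^{2s-n/2}\}$, as required.

It remains to bound $b=G_\alpha u_h-u$, where $u=\Log w^0$ and $u_h=u(x_i)$ on $Q_i$. The multiplier $\chi_\lambda\alpha\psi/(1+\alpha\psi)$ has a Schwartz kernel of width $\lambda$ with vanishing moments, whose bounds carry the factor $\min\{1,(\tau/\lambda)^{2s}\}$. Since $\beta<2s$,
\[
\norm{u-G_\alpha u}_\infty\le C\sum_\lambda\min\{1,(\tau/\lambda)^{2s}\}\lambda^\beta\le C\tau^\beta .
\]
Finally $\norm{G_\alpha(u_h-u)}_\infty\le Ch^{\min\{\beta,1\}}$. Here $h^\beta\le\tau^\beta$, and $n\le3$ gives $h\le\tau\ve^{2/3}\le\tau^2+\ve^{4/3}$.
\end{proof}

\subsection{Noise shortens distances}
The term $\ve^{4/3}$ is a systematic error. It occurs even for a constant field, for which the regularization has no bias in the logarithmic domain. We write $e_1,\dots,e_n$ for the standard basis of $\R^n$.

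\begin{lemma}\label{lem:short}
There is $c_1>0$ such that, under Assumption~\ref{ass:reg} with $w^0\equiv\Id$ and $\tau\le c_1\ve^{2/3}$,
\[
\E D_{w_\alpha}(0,e_1/2)\le\tfrac12-c\ve^{4/3}.
\]
\end{lemma}
\begin{proof}
We have $w_\alpha=\Exp Z$ with $Z=G_\alpha\xi$. Let $B\ge1$ be a constant to be chosen and put $c_1=1/(2B)$. Divide the segment $[0,e_1/2]$ into equal pieces of length $L\in[B\tau\ve^{-2/3},2B\tau\ve^{-2/3}]$. For one piece, let $\gamma_\pm$ consist of the two segments which join its endpoints to its midpoint shifted by $\pm\tau e_2$. The Euclidean length of $\gamma_\pm$ is at most $L+2\tau^2/L$.

For a unit vector $v$,
\[
(v^T\Exp(-Z)v)^{1/2}\le1-\tfrac12v^TZv+|Z|^2e^{|Z|}.
\]
By \eqref{eq:sup}, summed over $\lambda$, the last term has expectation at most $C\ve^2$ at each point. For a continuous matrix field $f$ put $T(f)=\int_{\gamma_+}v^Tfv-\int_{\gamma_-}v^Tfv$, where $v$ is the unit tangent and the integrals are taken with respect to arc length. Since $Z$ is centered,
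\begin{equation}\label{eq:two}
\E\min_\pm\Len_{w_\alpha}(\gamma_\pm)\le L+\frac{2\tau^2}L+C\ve^2L-\frac14\E|T(Z)| .
\end{equation}

The variable $T(Z)$ is a linear function of the Gaussian vectors $\zeta_i$. By the Cauchy--Schwarz inequality, every nonzero field $f_h$ which is constant on voxels gives
\[
\E|T(Z)|\ge cN^{-1/2}\,|T(G_\alpha f_h)|/\norm{f_h}_{L^2}.
\]
Let $\phi\ge0$ be a rescaled bump function centered at the apex of $\gamma_+$, of width $L$ in the direction $e_1$ and of width $\tau$ in the other directions. We choose it to vanish on $\gamma_-$ and to equal $1$ on the middle quarter of $\gamma_+$. Then $T(\phi\Id)\ge L/4$. The field
\[
f(x):=\Big(\phi(x)+\alpha\int_{\R^n}\frac{2\phi(x)-\phi(x+y)-\phi(x-y)}{|y|^{n+2s}}\rho^l(y)\,dy\Big)\Id
\]
satisfies $G_\alpha f=\phi\Id$. Splitting the integral at $|y|=\tau$ gives $\norm f_{L^2}\le C(L\tau^{n-1})^{1/2}$ and $\norm{\nabla f}_\infty\le C/\tau$. Let $f_h$ consist of the voxel averages of $f$. Then $\norm{f_h}_{L^2}\le\norm f_{L^2}$ and
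\[
T(G_\alpha f_h)\ge L/4-CLh/\tau\ge L/8 .
\]
We conclude that $\E|T(Z)|\ge c\ve\sqrt{L\tau}$, with $c$ independent of $B$.

The right-hand side of \eqref{eq:two} is therefore at most
\[
L+L\ve^{4/3}\big(2B^{-2}+C\ve^{2/3}-cB^{-1/2}\big).
\]
Choose first $B$ large and then $c_0$ small, and sum over the pieces.
\end{proof}

\subsection{The exact order of the error}
\begin{theorem}\label{thm:reg}
Let Assumption~\ref{ass:reg} hold. Then
\[
\boxed{\ \sup_{w^0\in\Cl}\E\norm{D_{w_\alpha}-D_{w^0}}_\infty\asymp\tau^\beta+(N\tau^n)^{-2/3},\qquad\tau=\alpha^{1/(2s)} .\ }
\]
The excess lengths $\exc_{w^0}$ of all tracts of $w_\alpha$ are bounded by one random variable whose expectation is at most of this order. In particular, within this range of parameters the distance error has the order $R_N$ if and only if $\alpha\asymp N^{-4s/(3\beta+2n)}$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:min}, Theorem~\ref{thm:stab} and \eqref{eq:drop}.

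For the lower bound let $k=2\pi\lceil1/\tau\rceil$ and $\Log w^0(x)=A\cos(k\,x\cdot e_2)\Id$. With $A=c\tau^\beta$ we have $w^0\in\Cl$, and the straight segment gives $D_{w^0}(0,e_1/2)\le\frac12e^{-A/2}$.

By \eqref{eq:symbol}, $G_\alpha$ multiplies $\Log w^0$ by a positive factor which is at most $1-2c'$ for some constant $c'>0$. Sampling on the voxels changes $\Log w^0$ by at most $CAh/\tau$. Hence $\Log w_\alpha=\bar u\Id+Z$ with a scalar function $\bar u\le(1-c')A$, and so
\[
D_{w_\alpha}\ge e^{-(1-c')A/2}D_{\Exp Z}.
\]
We apply Theorem~\ref{thm:stab} to the constant field $\Id$, with $b=0$ and with $2$ in place of $\beta$. Together with Young's inequality this gives
\[
\E D_{\Exp Z}(0,e_1/2)\ge\tfrac12-C\ve^{4/3}-C\tau^2\log^2(2/\tau).
\]
Since $\beta<2$ and $\tau\le c_0$, the worst case error is at least $c\tau^\beta-C\ve^{4/3}$.

If $\tau\le c_1\ve^{2/3}$, it is also at least $c\ve^{4/3}$ by Lemma~\ref{lem:short}, and a convex combination of the two bounds proves the claim. Otherwise $\ve^{4/3}\le\tau^2/c_1^2$, which is negligible compared with $\tau^\beta$ for small $c_0$.
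\end{proof}

\begin{remark}
The choice $\tau\asymp N^{-1/(2\beta+n)}$ balances the bias $\tau^\beta$ of a single tensor against its noise level $\ve$. By Theorem~\ref{thm:reg} it gives a distance error of the order $N^{-\beta/(2\beta+n)}$, which exceeds $R_N$ by a power of $N$.

The upper bounds use only the properties in Lemma~\ref{lem:model}. They remain true for any independent, centered and uniformly sub-Gaussian noise in the logarithmic domain. If such data obey a bound $\|\Log w^\delta\|_F\le z'$, as in \cite{FMS}, then so does $w_\alpha$, because $G_\alpha$ is an average. In that case $w_\alpha$ is also the constrained minimizer.
\end{remark}

\section{Optimal rates}\label{sec:opt}
We finally show that no method improves on $R_N$. The main step is the construction of a field in $\Cl$ with very many tracts between two points.

\subsection{A network of tracts}
Let $0<\beta<2$ and $q:=2/(2-\beta)>1$. Fix an integer $M\ge4$ with $(M/2)^q\ge10M$, and a small $\kappa\in(0,\frac18]$. Given $J\in\N$, define
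\[
t_j:=(M/2)^jL_0,\qquad r_j:=\kappa t_j^q\quad(0\le j\le J),\qquad L_j:=ML_{j-1}+2t_j\quad(1\le j\le J),
\]
where $L_0$ is determined by $L_J=\frac12$. Since $L_j=M^jL_0(3-2^{1-j})$, we have
\begin{equation}\label{eq:total}
\tfrac16\le M^JL_0\le\tfrac12 .
\end{equation}
Let $\vartheta:[0,1]\to[0,1]$ be smooth and non-decreasing, with $\vartheta(t)=t$ near $0$ and $\vartheta=1$ near $1$. Let $\chi_0\in C_c^\infty(-2,2)$ satisfy $\chi_0(t)=t^2/2$ on $[-1,1]$. In this subsection $(x,y)$ denotes the first two coordinates of $\R^n$.

\begin{definition}[Network]
The network of level $j$ is the rectangle $[0,L_j]\times[-2r_j,2r_j]$ together with a potential $S$ and a set of \emph{routes} from $(0,0)$ to $(L_j,0)$. For $j=0$ we have $S=0$, and the only route is the axis. For $j\ge1$ it is built as follows.
\begin{itemize}
\item \emph{Horns.} Put $\lambda(x)=t_j\vartheta(x/t_j)$ for $0<x<t_j$, and $\lambda(x)=t_j\vartheta((L_j-x)/t_j)$ for $L_j-t_j<x<L_j$. Let $H=\kappa\lambda^q$. Over each of these two intervals the \emph{horn} is the set $|y|<2H(x)$, and on it
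\[
S(x,y):=H(x)H'(x)\,\chi_0\big(y/H(x)\big).
\]
\item \emph{Lanes.} Between the horns there are $2M$ lanes, at the heights $5ir_{j-1}\le r_j$, $i=1,\dots,2M$. Each lane is a row of $M$ translates of the network of level $j-1$, which carry their own potentials. Everywhere else $S=0$.
\item \emph{Routes.} A route selects a lane $i$. It follows the graph $y=(5ir_{j-1}/r_j)H(x)$ in both horns, and an arbitrary route in each of the $M$ networks of that lane.
\end{itemize}
\end{definition}
We take the network of level $J$, extend $S$ by zero and then periodically, and let it be independent of the remaining coordinates. Three properties are immediate from the construction.
\begin{enumerate}
\item The horns of all levels are disjoint open sets.
\item Every route is a graph over $[0,\frac12]$ with slope $S_y$.
\item The rectangles of level $0$ lie over $M^J$ intervals of the $x$-axis with disjoint interiors. On the \emph{slabs} over these intervals $S=0$, and every route uses exactly one rectangle in each slab.
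\end{enumerate}

\begin{lemma}\label{lem:network}
If $\kappa$ is small enough, independently of $J$, then
\[
w_*^{-1}:=\operatorname{diag}\big((1+S_x+S_y^2)(1+S_x),\ 1+S_x+S_y^2,\ 1,\dots,1\big)
\]
defines a field with $\norm{\Log w_*}_{C^\beta}\le z/2$. The function $\Psi:=x+S$ is $C^1$, and the length element of $w_*$ satisfies $ds_*\ge|d\Psi|$. Every route has length $D_{w_*}(0,e_1/2)=\frac12$.
\end{lemma}
\begin{proof}
In a horn we have $|H^{(k)}|\le CH\lambda^{-k}$, and hence $|\partial_x^i\partial_y^kS|\le CH^{2-k}\lambda^{-1-i}$. The constants do not depend on $\kappa$ or on the level. Moreover, $H\le\lambda$ and $H^{2-\beta}=\kappa^{2-\beta}\lambda^2$. For $f\in\{S_x,S_y^2\}$ it follows that
\begin{equation}\label{eq:horn}
|\nabla^kf|\le CH^{2-k}\lambda^{-2}=C\kappa^{2-\beta}H^{\beta-k},\qquad k=0,1,2 .
\end{equation}
Away from the tips of the horns $S$ is smooth. By \eqref{eq:horn}, $S$ is $C^1$ everywhere, and so is $f$ if $\beta>1$.

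Put $(\tilde f,\beta')=(f,\beta)$ if $\beta\le1$, and $(\tilde f,\beta')=(\nabla f,\beta-1)$ otherwise. Let $\delta$ be the distance to the complement of the union of the horns. The function $\tilde f$ is continuous and vanishes where $\delta=0$. In a horn $\delta\le2H$, so \eqref{eq:horn} gives
\[
|\nabla\tilde f|\le C\kappa^{2-\beta}\delta^{\beta'-1},\qquad\text{and by integration}\qquad|\tilde f|\le C\kappa^{2-\beta}\delta^{\beta'} .
\]
For two points $P,P'$ use the first bound if $|P-P'|\le\delta(P)/2$, and the second one otherwise. This shows that the $\beta'$-H\"older constant of $\tilde f$ is at most $C\kappa^{2-\beta}$. Thus $\norm f_{C^\beta}\le C\kappa^{2-\beta}$, and the first claim holds for small $\kappa$.

In the $(x,y)$-plane, expanding the squares shows that
\[
ds_*^2=d\Psi^2+(1+S_x)(dy-S_y\,dx)^2 .
\]
So $ds_*\ge|d\Psi|$, and every curve from $0$ to $e_1/2$ has length at least $\Psi(e_1/2)-\Psi(0)=\frac12$. Along a route $dy=S_y\,dx$ and $d\Psi=(1+S_x+S_y^2)\,dx$ is positive, so equality holds.
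\end{proof}

\subsection{The minimax theorem}
Below, $\hat D$ ranges over all estimators of the distance function, and $\hat\gamma$ ranges over all curves from $0$ to $e_1/2$ which depend measurably on the data.

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{ass:basic} hold, let the data follow model (T) or (R), and let $N$ be sufficiently large. With $R_N$ from \eqref{eq:rate},
\begin{equation}\label{eq:mm1}
\boxed{\ \inf_{\hat D}\sup_{w^0\in\Cl}\E\|\hat D-D_{w^0}\|_\infty\asymp R_N .\ }
\end{equation}
If $\beta<2$, then also
\begin{equation}\label{eq:mm2}
\inf_{\hat D}\sup_{w^0\in\Cl}\E\big|(\hat D-D_{w^0})(0,e_1/2)\big|\ \asymp\ \inf_{\hat\gamma}\sup_{w^0\in\Cl}\E\exc_{w^0}(\hat\gamma)\ \asymp\ R_N .
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Step 1: Upper bounds.} Choose a dyadic $\tau\asymp R_N^{1/\beta}$ and put $\ve=(N\tau^n)^{-1/2}$. If $\beta<2$, then $\ve^{4/3}\asymp\tau^\beta$. If $\beta\ge2$, then $\ve\sqrt{\tau\log(2/\tau)}\asymp\tau^\beta$ and $\ve^{4/3}\le C\tau^{(4\beta-2)/3}\le C\tau^\beta$. In view of \eqref{eq:drop}, we have $a_0\asymp R_N$ in both cases. For large $N$ also $h\le\tau$ and $\ve\le(\log(2/\tau))^{-3/2}$.

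With $\chi$ as in the proof of Lemma~\ref{lem:min}, define
\[
k(x)=\sum_{\omega\in2\pi\Z^n}\chi(\tau\omega)e^{i\omega\cdot x},\qquad\hat u(x)=\frac1N\sum_ik(x-x_i)Y_i,\qquad\hat w=\mathsf g(\hat u)^{-1}.
\]
Then $|k|+\tau|\nabla k|\le Cp_\tau$. Since $h\le\tau$, the random part of $\hat u$ is a noise field of scale $\tau$ and size $C\ve$. The map $u\mapsto\E\hat u$ is uniformly bounded in the supremum norm. It reproduces trigonometric polynomials with frequencies $|\omega|\le2/\tau$, because their aliases have modulus at least $2\pi/h-2/\tau>4/\tau$. Jackson's theorem gives $\norm{\E\hat u-u}_\infty\le C\tau^\beta$. All upper bounds now follow from Theorem~\ref{thm:stab}, with $\hat D=D_{\hat w}$ and a measurably selected tract of $\hat w$.

\smallskip
\textbf{Step 2: Reduction to testing.} In model (R) we reveal the complex numbers whose moduli are observed, which can only decrease the minimax errors. In both models the data are then Gaussian with covariance $\sigma^2$ times the identity. The mean at the voxel $Q_i$ is a smooth function of $\Log w^0(x_i)$.

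Let $w_*$ be a field with $\norm{\Log w_*}_{C^\beta}\le z/2$. Consider translates $B$ of the box $(0,L)\times(-r,r)^{n-1}$, where $h\le r\le L$, which are disjoint modulo $\Z^n$. On each box let $\phi_B$ be the periodic extension of the corresponding translate of $\phi_1(x/L)\phi_2(x'/r)$, $(x,x')\in\R\times\R^{n-1}$. Here $\phi_1\in C_c^\infty(0,1)$ and $\phi_2\in C_c^\infty((-1,1)^{n-1})$ are fixed and take values in $[0,1]$, with $\phi_1=1$ on $[\frac14,\frac34]$ and $\phi_2(0)=1$. For a set $\Rt$ of boxes put
\[
w_\Rt:=\exp\Big(a\sum_{B\in\Rt}\phi_B\Big)w_*,\qquad a:=c_2r^\beta .
\]
The sum has $C^\beta$ norm at most $Cr^{-\beta}$, so $w_\Rt\in\Cl$ for small $c_2$. Different boxes shift the mean of the data by orthogonal vectors. The squared norm of each shift is at most $\sigma^2\mu$, where
\[
\mu:=C_3Na^2Lr^{n-1}
\]
and $C_3$ does not depend on $c_2$.

Let $\Rt$ be random and let $\Rt'$ be an independent copy. The $\chi^2$-divergence of the resulting mixture from the law of the data under $w_*$ is at most $\E e^{\mu|\Rt\cap\Rt'|}-1$. Suppose that
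\begin{equation}\label{eq:chi}
\E e^{\mu|\Rt\cap\Rt'|}\le2 .
\end{equation}
Then the total variation distance of the two laws is at most $\frac12$. Suppose also that every $D_{w_\Rt}$ differs from $D_{w_*}$ by at least $\Delta_0$ in the loss under consideration. Decide for $w_*$ if $\hat D$ is closer than $\Delta_0/2$ to $D_{w_*}$. The two error probabilities of this test add up to at least $\frac12$, so the worst case expected loss of $\hat D$ is at least $\Delta_0/8$.

\smallskip
\textbf{Step 3: Distances for $\beta\ge2$.} Take $w_*=\Id$, $L=\frac12$ and $r=R_N^{1/\beta}$. Place at least $c/r$ parallel boxes in $\Omega$, and let $\Rt$ consist of one of them, chosen uniformly. The distance between the ends of its axis drops by at least $ca$. Since $\mu\le Cc_2^2\log N$, we have $\E e^{\mu|\Rt\cap\Rt'|}\le1+Cre^\mu\le2$ for small $c_2$ and large $N$. This proves \eqref{eq:mm1} for $\beta\ge2$.

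\smallskip
\textbf{Step 4: Distances for $\beta<2$.} Take $w_*$ from Lemma~\ref{lem:network}, $L=L_0$ and $r=r_0$. Place one box around the axis of each rectangle of level $0$. Since $L_0=(r_0/\kappa)^{1-\beta/2}$, we have $\mu\asymp Nr_0^{3\beta/2+n}$. Let $J$ be the smallest level for which
\[
\mu\le\log(1+1/M).
\]
Increasing $J$ by one changes $r_0$ by a bounded factor, by \eqref{eq:total}. Hence, for large $N$, we have $r_0\asymp N^{-2/(3\beta+2n)}$. In particular $r_0\ge h$ and $a\asymp R_N$.

Let $\Rt$ be the set of boxes on a random route, with all lanes chosen independently and uniformly. Put
\[
I:=\int_0^{L_0}\big(1-e^{-a\phi_1(x/L_0)/2}\big)dx\ge caL_0 .
\]
Each of the $M^J$ boxes of $\Rt$ shortens the route by $I$. By Lemma~\ref{lem:network} and \eqref{eq:total},
\begin{equation}\label{eq:gain}
D_{w_\Rt}(0,e_1/2)\le\tfrac12-M^JI\le D_{w_*}(0,e_1/2)-ca .
\end{equation}
Let $m_j$ be the value of $\E e^{\mu|\Rt\cap\Rt'|}$ for the network of level $j$. Two routes choose the same lane with probability $1/(2M)$, and otherwise they share no box. Therefore
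\[
m_0=e^\mu\le1+\frac1M,\qquad m_j=1+\frac{m_{j-1}^M-1}{2M}.
\]
Since $(1+1/M)^M<3$, induction gives $m_j\le1+1/M$ for all $j$. So \eqref{eq:chi} holds. This proves the lower bound for the pair $(0,e_1/2)$, and with it \eqref{eq:mm1}.

\smallskip
\textbf{Step 5: Tracts for $\beta<2$.} We keep the random field $w_\Rt$ of Step 4. Let $\pi_B$ be the conditional probability of $B\in\Rt$ given the data, and let $\pi_k$ be the largest $\pi_B$ in the $k$-th slab. Then $\E\pi_k$ is the best probability with which the box of $\Rt$ in that slab can be guessed from the data.

To bound it, reveal the whole route except for its lane in the network of level $1$ through which it crosses the slab. There remain $2M$ equally likely lanes. For any two of them the means of the data have squared distance at most $2M\mu\sigma^2\le2\sigma^2$. By Pinsker's inequality the two laws have total variation distance less than $\frac34$. Grouping the lanes in pairs, we find $\E\pi_k\le\frac78$.

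Define a periodic function $f$ of the first coordinate as follows. On the $k$-th slab it is the corresponding translate of $\pi_k(1-e^{-a\phi_1(x/L_0)/2})$, and off the slabs it is zero. Because the boxes are disjoint,
\[
\E\big[\Len_{w_\Rt}(\hat\gamma)\,\big|\,\text{data}\big]
=\int_{\hat\gamma}\Big(1-\sum_B\pi_B\big(1-e^{-a\phi_B/2}\big)\Big)ds_*\ge\int_{\hat\gamma}(1-f)\,ds_* .
\]
On the slabs $\Psi=x$. Hence $\tilde\Psi:=\Psi-\int_0^xf$ satisfies $d\tilde\Psi=(1-f)\,d\Psi$ everywhere. By Lemma~\ref{lem:network} the last integral is at least $\tilde\Psi(e_1/2)-\tilde\Psi(0)=\frac12-I\sum_k\pi_k$. Together with \eqref{eq:gain} we obtain
\[
\E\exc_{w_\Rt}(\hat\gamma)\ge I\sum_k(1-\E\pi_k)\ge\tfrac18M^JI\ge cR_N,
\]
which completes the proof of \eqref{eq:mm2}.
\end{proof}

\subsection{Conclusion}
For periodic H\"older tensor fields with log-Gaussian or Rician noise, we have determined the minimax order of the distance error in geodesic tractography. For $\beta<2$ we have done the same for the excess length of a tract. Below two derivatives the rate is governed by the freedom of a tract to follow the noise. Under Assumption~\ref{ass:reg}, metric double integral regularization attains this rate, provided that $\alpha$ is tuned for distances. The tuning uses the value of $\beta$. We have not treated \eqref{eq:F} with $p\ne2$, with the affine-invariant metric, or on a domain with boundary.

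\begin{thebibliography}{99}\small
\bibitem{ABL} E. Aamari, C. Berenfeld and C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51 (2023).
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36 (2008).
\bibitem{BS} M. \v S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2 (1967).
\bibitem{CCPP} O. Carmichael, J. Chen, D. Paul and J. Peng. Geometric kernel smoothing of tensor fields. arXiv:1011.6298.
\bibitem{CMS} R. Ciak, M. Melching and O. Scherzer. Regularization with metric double integrals of functions with values in a set of vectors. \emph{J. Math. Imaging Vision} 61 (2019).
\bibitem{CD} J. Cook and B. Derrida. Polymers on disordered hierarchical lattices: a nonlinear combination of random variables. \emph{J. Stat. Phys.} 57 (1989).
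\bibitem{FMS} L. Frischauf, M. Melching and O. Scherzer. Diffusion tensor regularization with metric double integrals. arXiv:2004.01585.
\bibitem{HW} P. Hartman and A. Wintner. On the problems of geodesics in the small. \emph{Amer. J. Math.} 73 (1951).
\bibitem{KA} A. R. Kerstein and W. T. Ashurst. Propagation rate of growing interfaces in stirred fluids. \emph{Phys. Rev. Lett.} 68 (1992).
\bibitem{KSC} V. Koltchinskii, L. Sakhanenko and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. \emph{Ann. Statist.} 35 (2007).
\bibitem{LM} H. Lacoin and G. Moreno. Directed polymers on hierarchical lattices with site disorder. \emph{Stochastic Process. Appl.} 120 (2010).
\bibitem{LDF} C. Lenglet, R. Deriche and O. Faugeras. Inferring white matter geometry from diffusion tensor MRI: application to connectivity mapping. \emph{Proc. ECCV} (2004).
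\bibitem{LY} A. Lytchak and A. Yaman. On H\"older continuous Riemannian and Finsler metrics. \emph{Trans. Amer. Math. Soc.} 358 (2006).
\bibitem{MK} J. R. Mayo and A. R. Kerstein. Scaling of Huygens-front speedup in weakly random media. \emph{Phys. Lett. A} 372 (2007).
\bibitem{OHW} L. O'Donnell, S. Haker and C.-F. Westin. New approaches to estimation of white matter connectivity in diffusion tensor MRI: elliptic PDEs and geodesics in a tensor-warped space. \emph{Proc. MICCAI} (2002).
\bibitem{SO} Sajama and A. Orlitsky. Estimating and computing density based distance metrics. \emph{Proc. ICML} (2005).
\bibitem{Sak} L. Sakhanenko. Lower bounds for accuracy of estimation in diffusion tensor imaging. \emph{Theory Probab. Appl.} 54 (2010).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
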